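# Accurate Computation and Fast Updating of Barycentric Hermite Weights on Real Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z_1<\dots<z_K$, $K\ge2$, be real grid points carrying $N$ items of Hermite data. Sadiq and Viswanath updated the barycentric weights $w_{k,r}$ in $O(N)$ operations and proved an error bound for the weights at the two extreme grid points. We treat every point of every real grid. Up to sign, $w_{k,r}$ is the sum ($r$ even) or the difference ($r$ odd) of two nonnegative numbers, and we compute both with small relative error. This gives a small relative error for even $r$, and a small backward error in $w_{k,r}/w_{k,0}$ for odd $r$. A table with $O(N^2)$ entries attains accuracy about $3Nu$, where $u$ is the unit round-off. A data structure with $O(L)$-bit significands, $L=\lceil\log_2(N/\epsilon)\rceil$, attains accuracy $\epsilon$. It holds up to $N$ items, adds or removes one in $O(L^3)$ amortized operations, and returns any requested weight in $O(L^5)$ operations. In contrast, the power sum method and the $O(N)$ update can amplify one rounding error by a factor exponential in $N$. We use the standard model of floating point arithmetic, without overflow or underflow.

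## 1. Introduction

Suppose that a function value is prescribed at $-2$ and at $1$, and that a value and two derivatives are prescribed at $0$. The barycentric weights of this problem are the coefficients in

$$
\frac1{(z+2)z^3(z-1)}=\frac{\frac1{24}}{z+2}-\frac{\frac13+\frac16}{z^3}-\frac{\frac13-\frac1{12}}{z^2}-\frac{\frac13+\frac1{24}}{z}+\frac{\frac13}{z-1}.
$$

Each has been written using at most two positive numbers. Such a splitting exists for every real grid, and its two parts can be computed without cancellation. We use it to obtain both error bounds and fast updates.

**Barycentric weights.** Let $z_1<\dots<z_K$ be real, with $K\ge2$. Let the derivatives $f_{k,0},\dots,f_{k,n_k-1}$ be prescribed at $z_k$, and put $N=\sum n_k$ and $\omega(z)=\prod(z-z_k)^{n_k}$. Define $w_{k,r}$ by

$$
\prod_{j\ne k}(z-z_j)^{-n_j}=\sum_{r\ge0}w_{k,r}(z-z_k)^r. \tag{1.1}
$$

The coefficients with $r<n_k$ are the barycentric weights. The Hermite interpolant is

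$$
\omega(z)\sum_{k=1}^K\ \sum_{r+s<n_k}\frac{f_{k,s}}{s!}\,w_{k,r}(z-z_k)^{r+s-n_k}.
$$

For fixed $k$, let $x=(x_l)$ list the numbers $1/(z_j-z_k)$, $j\neq k$, each repeated $n_j$ times. Then $w_{k,r}=C_k\mathcal I_r(x)$, where $C_k=w_{k,0}$ and

$$
H(s)=\prod_l(1-x_ls)^{-1}=\sum_{r\ge0}\mathcal I_r(x)s^r=\exp\sum_{j\ge1}\frac{\mathcal P_js^j}{j},\qquad \mathcal P_j=\sum_lx_l^j. \tag{1.2}
$$

**Measuring the error.** Each arithmetic operation has relative error at most $u$, with no overflow or underflow, and $\gamma_m=mu/(1-mu)$ as in [12]. Our algorithms use the grid points only through comparisons and rounded differences.

Let $\xi_l$ be independent standard exponential random variables and put $S=\sum x_l\xi_l$. Then $H(s)=\mathbb Ee^{sS}$ near $0$, so $\mathcal I_r=\mathbb ES^r/r!$. This well-known representation explains Hunter's theorem [13] that $\mathcal I_r>0$ for even $r$; see [4]. We measure errors against

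$$
M_{k,r}=|C_k|\,\mathbb E|S|^r/r!.
$$

If $r$ is even, or if $k\in\{1,K\}$, then $M_{k,r}=|w_{k,r}|$, and our bounds are ordinary relative error bounds. An interior weight of odd order can vanish. For odd $r$, the Cauchy–Schwarz inequality gives

$$
M_{k,r}\le\sqrt{2\,w_{k,r-1}\,w_{k,r+1}},
$$

and Proposition 8 converts an error of $\epsilon M_{k,r}$ into a relative perturbation of the $x_l$ of size at most $\epsilon$.

**Earlier methods.** Schneider and Werner [18] compute the weights in $O(N^2)$ operations. Butcher et al. [5] and Sadiq and Viswanath [17] obtain $\mathcal I_r$ from the power sums $\mathcal P_j$ by Newton's identities, in $O(NK+\sum n_k^2)$ operations. Sadiq and Viswanath also update the weights in $O(N)$ operations when a data item is added.

Their Proposition 3 bounds the relative error in $\mathcal I_r$ by $\gamma_{3r(N-n_k)}$, for small $u$ and $r\le N-n_k$, provided all $x_l$ have one sign. That hypothesis holds only at $z_1$ and $z_K$. They leave the interior points open and give no error bound for the update.

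Xiang and He [19] lower the cost to $O(Kn^2)$ for Jacobi grids with a common multiplicity $n$. A loss of stability at high multiplicity is reported in [1]. Fast polynomial arithmetic gives nearly linear operation counts, but with a working precision that grows with the degree [16]. Multipole methods avoid this growth for simple nodes [8, 15]. We know of no earlier method with nearly linear cost, logarithmic precision and an error bound for each weight at arbitrary multiplicities.

**Updating the weights.** Theorem 3 replaces the $O(N)$ update by one of amortized cost $O(L^3)$, and it allows deletions. An update generally changes all the weights at the other grid points, so they are held implicitly. Any one of them is returned in $O(L^5)$ operations with error at most $\epsilon M_{k,r}$. These bounds do not depend on the spacing of the real grid, or on the number and order of the updates.

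Listing all the weights, even from scratch, takes $O(NL^5)$ operations on $O(L)$-bit numbers. The update of [17] lists them in fewer operations. By Proposition 6, however, it needs $\Omega(N)$-bit numbers to guarantee a correct digit in the worst case, and so does the power sum method.

**Numerical stability.** Theorem 7 shows that a short $O(N^2)$ algorithm, run in the given working precision, has error at most $\gamma_{3(N-n_k+r)+1}M_{k,r}$ at every point of every real grid. The sign hypothesis of [17] disappears, and the product $r(N-n_k)$ becomes a sum. To first order in $u$, the constant is optimal within a factor of four among algorithms that work from rounded differences.

**Sources of the techniques.** The recurrence of Section 2 is the transpose of the classical divided difference table on sorted points. It also arises in differentiating a B-spline [2]. Error analysis by sign patterns goes back to Cox [6] and Higham [10]; see [11] for confluent systems. Section 3 combines saddle point contours [3, 7], Filon's quadrature [9], multipole summation [8] and partial rebuilding of search trees [14].

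## 2. Barycentric weights from a positive table

Let $t_1\le\dots\le t_N$ list the grid points with multiplicity. Put $t_0=-\infty$, $t_{N+1}=\infty$, $N_0=0$ and $N_k=n_1+\dots+n_k$. For $t_i<t_j$, define

$$
F_{i,j}(z)=\prod_{1\le l\le i}(z-t_l)^{-1}\prod_{j\le l\le N}(t_l-z)^{-1}.
$$

Let $G_{i,j}$ be the sum of the residues of $F_{i,j}$ at its poles in $z\le t_i$. Then $G_{0,j}=0$, $G_{1,N+1}=1$, and $G_{i,N+1}=0$ for $i\ge2$.

If $1\le i<j\le N$ and $t_i<t_j$, the identity $t_j-t_i=(z-t_i)+(t_j-z)$ gives $(t_j-t_i)F_{i,j}=F_{i-1,j}+F_{i,j+1}$. Taking residues, we get

$$
G_{i,j}=\frac{G_{i-1,j}+G_{i,j+1}}{t_j-t_i}. \tag{2.1}
$$

In particular, every $G_{i,j}$ is nonnegative.

For $0\le r<n_k$, consider

$$
R(z)=(z-z_k)^{-r-1}\prod_{j<k}(z-z_j)^{-n_j}\prod_{j>k}(z_j-z)^{-n_j}.
$$

By (1.1), its residue at $z_k$ is $(-1)^{N-N_k}w_{k,r}$. This function occurs in the table twice:

$$
R=F_{N_{k-1}+r+1,\;N_k+1}=(-1)^{r+1}F_{N_{k-1},\;N_k-r}.
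$$

The first occurrence gives the sum of its residues at $z_1,\dots,z_k$. The second gives the sum at $z_1,\dots,z_{k-1}$. Subtracting proves the next lemma.

**Lemma 1.** *For $0\le r<n_k$, put $A_{k,r}=G_{N_{k-1}+r+1,\,N_k+1}$ and $B_{k,r}=G_{N_{k-1},\,N_k-r}$. These numbers are nonnegative, $A_{K,r}=B_{1,r}=0$, and*

$$
w_{k,r}=(-1)^{N-N_k}\bigl(A_{k,r}+(-1)^rB_{k,r}\bigr). \tag{2.2}
$$

We next identify the two parts. By partial fractions, $H$ is a linear combination of functions $(1-x_ls)^{-m}$ with $m\ge1$. Each is the moment generating function of a gamma density on the half-line containing $x_l$. By uniqueness of the Fourier transform, the density of $S$ is the same linear combination of those densities. Hence the terms with $x_l>0$ add up to

$$
H_+(s)=\mathbb E[e^{sS};\,S>0].
$$

Now $R(z_k+s)=|C_k|s^{-r-1}H(s)$ is $O(s^{-2})$ at infinity, so its residues sum to zero. Thus $-A_{k,r}$ is the sum of its residues in $s>0$. These residues do not change if $H$ is replaced by $H_+$. The residues of $s^{-r-1}H_+(s)$ also sum to zero, and its only other possible pole is $0$. Therefore $A_{k,r}$ is $|C_k|$ times the coefficient of $s^r$ in $H_+$. Since $C_k$ has sign $(-1)^{N-N_k}$, equation (2.2) then determines $B_{k,r}$, and we obtain the following.

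**Lemma 2.** *For $0\le r<n_k$,*

$$
A_{k,r}=\frac{|C_k|}{r!}\,\mathbb E[|S|^r;\,S>0],\qquad B_{k,r}=\frac{|C_k|}{r!}\,\mathbb E[|S|^r;\,S<0].
$$

*In particular, $A_{k,r}+B_{k,r}=M_{k,r}$.*

The table can be generated one row at a time.

**Algorithm 1** (weights of a sorted real grid).

```
g[j] = 0 for j = 1, ..., N
for i = 1, ..., N - n_K
    g[N+1] = 1 if i = 1, and 0 otherwise
    for j = N, N-1, ... while t[j] > t[i]
        g[j] = (g[j] + g[j+1]) / (t[j] - t[i])        // this is G(i,j)
    save the entries of this row that occur as A(k,r) or B(k,r)
form the weights by (2.2), with A(K,r) = B(1,r) = 0
```

There are $(N^2-\sum n_k^2)/2$ entries. Each costs one addition and one division, apart from the $K(K-1)/2$ distinct differences of grid points. The storage is $O(N)$. We analyze the rounding errors in Section 5.

## 3. Updating the weights in polylogarithmic time

Adding a data item either raises some $n_k$ by one or creates a grid point of multiplicity one. Removing an item is the reverse operation. Fix $0<\epsilon<1$ and an upper bound $N_{\max}$ for $N$, and put $L=\lceil\log_2(N_{\max}/\epsilon)\rceil$.

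**Theorem 3.** *There are an absolute constant $c_0$ and a data structure for real grids with $K\ge2$ and $N\le N_{\max}$, working with unit round-off $u=2^{-c_0L}$, such that:*

*(a) it is built in $O(KL^2)$ operations;*

*(b) a data item is added or removed in $O(L^3)$ operations, this bound being amortized when a grid point is created or deleted;*

*(c) after any sequence of updates, any requested weight is computed in $O(L^5)$ operations, with*

$$
|\hat w_{k,r}-w_{k,r}|\le\epsilon M_{k,r}.
$$

*All implied constants are absolute.*

Apart from $A_{K,r}=B_{1,r}=0$, each number in Lemma 1 is an entry $G=G_{i,j}$ for which $t_i=z_g$ and $t_j=z_{g+1}$ are neighboring grid points. Fix such an entry, and put

$$
d=z_{g+1}-z_g,\qquad \Phi(\zeta)=F_{i,j}(z_g+d\zeta).
$$

Closing the contour to the left shows that, for every $0<\theta<1$,

$$
G=\frac d{2\pi}\int_{-\infty}^\infty\Phi(\theta+\mathrm iy)\,dy. \tag{3.1}
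$$

We first show how to sample $\Phi$ quickly, and then that few samples determine $G$. Both steps use exponentials of complex numbers of modulus $O(N)$. Taylor's series with scaling and squaring computes these in $O(L)$ operations, with relative error $2^{O(L)}u$. In bounds of this form, the implied constant does not depend on $u$.

**Lemma 4.** *For every constant $\kappa>0$, there is a data structure with $O(L)$-bit significands that satisfies (a) and (b) and has the following property. For any entry $G$ as above and any floating point $\zeta$ with $0<\operatorname{Re}\zeta<1$, it returns $\Phi(\zeta)$ in $O(L^3)$ operations with relative error at most $2^{-\kappa L}$.*

*Proof.* Store the grid points, in order, at the leaves of a binary search tree. Every vertex stores its number of leaves. An internal vertex $a$ also has a key $e_a$, which is a present or former grid point. The leaves of its left subtree are $\le e_a$, and those of its right subtree are $>e_a$. We require that no child have more than $3/4$ of the leaves of its parent. The height is then $O(L)$.

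Let $q=O(L)$ be chosen below. For each internal vertex $a$ and each proper descendant $v$, write $\beta_j=|z_j-e_a|$ and keep the record

$$
\sum_j n_j\beta_j^{\,l}\quad(-q\le l\le q),\qquad \prod_j\beta_j^{n_j}, \tag{3.2}
$$

where $z_j$ ranges over the leaves below $v$, and $0^0=1$. If some $\beta_j$ is zero, omit the negative powers and the product; they will not be needed.

A record at a leaf is computed directly, and any other record is computed from the current records of the two children. Either takes $O(L)$ operations. After the $\beta_j$ are formed there are no subtractions. So every stored number has relative error $2^{O(L)}u$, whatever the history of the tree. There are $O(KL)$ records, which proves (a).

*Updates.* A change at a leaf requires recomputing only the $O(L^2)$ records with $a$ and $v$ on the path to that leaf. This costs $O(L^3)$. A grid point is inserted by splitting a leaf in two. It is deleted by removing its leaf and letting the sibling replace the parent.

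If the balance condition then fails, rebuild the subtree of the highest offending vertex in perfectly balanced form. For a subtree with $m$ leaves this costs $O(mL^2)$. The leaf counts of that vertex's children differed by at most one when it was built, and now differ by more than $m/2$. So $\Omega(m)$ updates have since occurred below it, and we charge $O(L^2)$ to each. An update lies below $O(L)$ vertices, which proves (b).

*Evaluation.* Put $z=z_g+d\zeta$. The factors of $1/\Phi(\zeta)$ belonging to $z_g$ and $z_{g+1}$ are powers of $d\zeta$ and $d(1-\zeta)$, and are computed by repeated squaring.

The points $z_j<z_g$ fill the left subtrees of those vertices $a$ at which the path to $z_g$ turns right. In such a subtree,

$$
z-z_j=\alpha+\beta_j,\qquad \alpha=(z_g-e_a)+d\zeta.
$$

The points $z_j>z_{g+1}$ fill the right subtrees of those vertices $a$ at which the path to $z_{g+1}$ turns left. There,

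$$
z_j-z=\alpha+\beta_j,\qquad \alpha=(e_a-z_{g+1})+d(1-\zeta).
$$

In both cases $\operatorname{Re}\alpha$ is a positive sum of nonnegative terms, so $\alpha$ is computed with relative error $O(u)$.

Within each of these $O(L)$ subtrees, $\beta_j$ is monotone in $j$. Descend through the subtree, comparing the distance from each key to $e_a$ with $|\alpha|$. This splits it into $O(L)$ smaller subtrees, in each of which either all $\beta_j\le\sqrt2|\alpha|$ or all $\beta_j\ge|\alpha|/\sqrt2$. The factor $\sqrt2$ absorbs the rounding in the comparisons.

Put $\tau_j=\beta_j/\alpha$ in the first case and $\tau_j=\alpha/\beta_j$ in the second. The product $\prod(\alpha+\beta_j)^{n_j}$ over the smaller subtree is, respectively,

$$
\alpha^{\sum n_j}e^{E}\quad\text{or}\quad\Bigl(\prod\beta_j^{n_j}\Bigr)e^{E},\qquad E=\sum n_j\log(1+\tau_j).
$$

Since $\operatorname{Re}\tau_j\ge0$ and $|\tau_j|\le\sqrt2$, we have $|1-\tau_j|\le\sqrt3$. Hence the polynomial

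$$
Q(\tau)=\log2-\sum_{l=1}^q\frac1l\Bigl(\frac{1-\tau}2\Bigr)^l
$$

satisfies $|Q(\tau_j)-\log(1+\tau_j)|\le8(\sqrt3/2)^q$.

Expand $Q$ in monomials once, in advance. Then $\sum n_jQ(\tau_j)$ is a linear combination of $q+1$ of the sums (3.2), and the moduli of its terms total at most $N2^{q+1}$. Thus $E$ is obtained in $O(L)$ operations with absolute error at most

$$
8N(\sqrt3/2)^q+2^{O(L)}u.
$$

There are $O(L^2)$ smaller subtrees in all. Taking first $q$ and then $\log_2(1/u)$ to be sufficiently large multiples of $L$ proves the lemma. ∎

The integrand in (3.1) may oscillate many times, and it may be far larger than the integral. The next lemma overcomes both difficulties, uniformly in the grid.

**Lemma 5.** *There is an absolute constant $\kappa$ such that $G$ can be computed with relative error at most $\epsilon/2$ from $O(L^2)$ values of $\Phi$ in the strip $0<\operatorname{Re}\zeta<1$, each with relative error at most $2^{-\kappa L}$. This takes $O(L^3)$ further operations with $O(L)$-bit significands.*

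*Proof.* Up to a constant factor, $\Phi(\zeta)=\prod_l(\zeta-\zeta_l)^{-1}$. There are at most $N$ poles $\zeta_l$, counted with multiplicity. They are real, lie outside $(0,1)$, and include $0$ and $1$.

*Choice of the line.* On $(0,1)$, the function $\log\Phi$ is convex and tends to infinity at both ends. Its minimizer $\theta_*$ satisfies $\sum1/(\theta_*-\zeta_l)=0$. Comparing the positive and negative terms gives $1/\theta_*\le(N-1)/(1-\theta_*)$. With the symmetric inequality, this yields

$$
1/N\le\theta_*\le1-1/N.
$$

Apply ternary search on $[1/(2N),1-1/(2N)]$, where $|(\log\Phi)'|\le2N^2$. A comparison can be wrong only if the two values of $\log\Phi$ differ by $O(2^{-\kappa L})$. By convexity, a wrong comparison raises the minimum over the retained interval by only $O(2^{-\kappa L})$. For large $\kappa$, therefore, $O(L)$ steps produce $\theta$ with $\Phi(\theta)\le2\Phi(\theta_*)$.

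*A lower bound for the integral.* The random variable $X=\sum\xi_l/(\theta_*-\zeta_l)$ has mean zero and variance $\sigma^2\le N^3$. Moreover,

$$
\Phi(\theta_*+\mathrm iy)=\Phi(\theta_*)\,\mathbb Ee^{-\mathrm iyX}.
$$

By (3.1) and Fourier inversion, $G=d\,\Phi(\theta_*)\rho(0)$, where $\rho$ is the continuous density of $X$. This density is log-concave, being a convolution of log-concave densities. Jensen's inequality and the standard Gaussian upper bound for entropy give

$$
\log\rho(0)\ge\mathbb E\log\rho(X)\ge-\tfrac12\log(2\pi e\sigma^2).
$$

Hence $\rho(0)\ge1/(5N^{3/2})$. Now put

$$
c_l=\frac1{\theta-\zeta_l},\qquad\phi(y)=\frac{\Phi(\theta+\mathrm iy)}{\Phi(\theta)}=\prod_l(1+\mathrm ic_ly)^{-1},\qquad J=\operatorname{Re}\int_0^\infty\phi(y)\,dy.
$$

Then

$$
G=\frac{d\,\Phi(\theta)}{\pi}\,J,\qquad J\ge\frac{\pi\rho(0)}2\ge\frac1{4N^{3/2}}. \tag{3.3}
$$

Let $\eta=2^{-2L-7}$. We will compute $J$ with absolute error at most $4\eta$. By (3.3), that is a relative error of at most $\epsilon/8$.

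*Truncation.* At least two of the $|c_l|$ are $\ge1$, so $|\phi(y)|\le1/(1+y^2)$. Starting at $\eta$, cover $[\eta,1/\eta]$ by $O(L)$ consecutive panels $[Y,9Y/8]$, of total length at most $2/\eta$. The rest of the half-line contributes at most $2\eta$.

*Removing the oscillation.* On one panel, write

$$
\psi(s)=\phi(Y+Ys/8)=\phi(Y)\prod_l(1+\nu_ls)^{-1},\qquad \nu_l=\frac{\mathrm ic_lY}{8(1+\mathrm ic_lY)}.
$$

We have $|\nu_l|\le1/8$, $\operatorname{Re}\nu_l\ge0$, and

$$
64\sum_l|\nu_l|^2=\sum_l\frac{c_l^2Y^2}{1+c_l^2Y^2}\le\sum_l\log(1+c_l^2Y^2)=-2\log|\phi(Y)|.
$$

Put $\lambda=\sum\nu_l$. Since $|\log(1+t)-t|\le|t|^2$ for $|t|\le1/2$, it follows that

$$
|e^{\lambda s}\psi(s)|\le|\phi(Y)|\exp\Bigl(16\sum_l|\nu_l|^2\Bigr)\le|\phi(Y)|^{1/2}\le1\qquad(|s|\le4). \tag{3.4}
$$

We estimate $\lambda$ from two samples. The $j$th Taylor coefficient of $\psi(s)/\psi(0)$ has modulus at most $(N/8)^j$. Therefore

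$$
N^2\bigl(1-\psi(N^{-2})/\psi(0)\bigr)
$$

is within $1/32$ of $\lambda$. Rounding a sample point $y$ changes $\phi(y)$ by a relative amount $2^{O(L)}u$, because $|y\phi'(y)/\phi(y)|\le N$. So, for large $\kappa$ and small $u$, the computed value $\mu$ of this expression satisfies $|\mu-\lambda|\le1/4$. From now on, $\mu$ is treated as an exact parameter.

By (3.4), the analytic function $\chi(s)=e^{\mu s}\psi(s)$ is bounded by $e$ on $|s|\le4$. Also $|\mu|\le N$, and $|e^{-\mu s}|\le e^{1/4}$ on $[0,1]$.

*Quadrature.* Let $P$ be the polynomial of degree at most $p$ that interpolates $\chi$ at $0,1/p,\dots,1$. Cauchy's estimate on discs of radius $3$ and the Hermite–Genocchi formula give $|\chi-P|\le e\,3^{-p-1}$ on $[0,1]$. Replace the integral over each panel by

$$
\frac Y8\int_0^1e^{-\mu s}P(s)\,ds. \tag{3.5}
$$

The total error is at most $(2/\eta)e^{5/4}3^{-p-1}$. This is at most $\eta$ for some $p=O(L)$ independent of $\kappa$ and $u$. We have used $O(L^2)$ samples.

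*Rounding.* The values $\chi(j/p)$ are bounded by $e$, and they are obtained with error $O(2^{-\kappa L})+2^{O(L)}u$. The moduli of the monomial coefficients of the $j$th Lagrange basis polynomial sum to at most

$$
\frac{2^pp^p}{j!\,(p-j)!}\le(4e)^p.
$$

These coefficients are computed once, in $O(p^3)$ operations, by multiplying out linear factors with nonnegative roots. This involves no cancellation. The coefficients of $P$ then cost $O(p^2)$ operations per panel and have errors $2^{O(L)}(2^{-\kappa L}+u)$.

It remains to compute $m_j=\int_0^1s^je^{-\mu s}ds$ for $j\le p$. These numbers are bounded by $e^{1/4}$. If $|\mu|\ge p$, use

$$
m_0=\frac{1-e^{-\mu}}\mu,\qquad m_j=\frac{jm_{j-1}-e^{-\mu}}\mu,
$$

in which earlier errors are multiplied by $j/|\mu|\le1$. If $|\mu|<p$, sum $O(L)$ terms of

$$
m_j=\sum_{l\ge0}\frac{(-\mu)^l}{l!\,(l+j+1)},
$$

whose terms have total modulus at most $e^p$. Either way, the cost is $O(L^2)$ per panel and the errors are $2^{O(L)}u$.

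The sum of the quantities (3.5) is therefore evaluated in $O(L^3)$ operations with error $2^{O(L)}(2^{-\kappa L}+u)$. The implied constant in this error is independent of $\kappa$ and $u$. Choose $\kappa$ and the precision so that the error is at most $\eta$. Then $J$ has error at most $4\eta$, and (3.3) gives $G$ with relative error at most $\epsilon/2$. ∎

*Proof of Theorem 3.* Use the structure of Lemma 4, with $\kappa$ from Lemma 5. The leaf counts locate $z_k$ and its neighbors in $O(L)$ operations. Each of $A_{k,r}$ and $B_{k,r}$ is either known to vanish or is obtained with relative error at most $\epsilon/2$ from $O(L^2)$ samples costing $O(L^3)$ each. Form the weight by (2.2). By Lemma 2, its error is at most $(\epsilon/2+2u)M_{k,r}\le\epsilon M_{k,r}$. ∎

## 4. Illustration of numerical instability

One might hope that the methods of [17] satisfy comparable error bounds, given a better analysis. They do not, even with three grid points. Both examples below concern weights of even order, for which Theorems 3 and 7 guarantee a small relative error.

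When an item is added at a point $\zeta\ne z_k$, the update of [17] divides the truncated series (1.1) by $z-\zeta$.

**Proposition 6.** *Let $m\ge1$.*

*(a) Take the grid $-2,0,1$ with multiplicities $m,\,4m+1,\,1$, and compute $w_{2,4m}$ from the power sums by Newton's identities. For some $j\in\{3m,3m+1\}$, a relative error $\delta$ in $\mathcal P_j$, with everything else exact, causes a relative error of at least*

$$
\frac{(5/2)^m}{80\,m^{3/2}}\,|\delta|.
$$

*(b) Take the grid $0,1$ with multiplicities $2m+1,\,m$. Suppose that the weight of order $m$ at $0$ has relative error $\delta$, and that the others are exact. Add $m$ items at $-1$ by the update of [17], in exact arithmetic. Then the weight of order $2m$ at $0$ has relative error $\binom{2m-1}m|\delta|$.*

*Proof.* (a) Here $H(s)=(1-s)^{-1}(1+s/2)^{-m}$. Thus

$$
\mathcal P_j=1+m(-1/2)^j,\qquad\mathcal I_r=\sum_{l=0}^r(-1)^lb_l,\qquad b_l=\binom{m+l-1}l2^{-l}.
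$$

By (1.2), the error multiplies $H$ by $\exp(\delta\mathcal P_js^j/j)$. Since $2j>4m$, it changes $\mathcal I_{4m}$ by exactly $\delta\mathcal P_j\mathcal I_{4m-j}/j$. For both values of $j$, we have $\mathcal P_j\ge7/8$ and $j\le4m$. Also

$$
|\mathcal I_m|+|\mathcal I_{m-1}|\ge b_m=2^{-m-1}\binom{2m}m\ge\frac{2^m}{4\sqrt m}.
$$

So for one value of $j$ the change has modulus at least $7\cdot2^m|\delta|/(256\,m^{3/2})$.

On the other hand, $\mathcal I_{4m}$ is a Taylor polynomial of $(1+s/2)^{-m}$ evaluated at $s=1$. Lagrange's remainder and the bound $\binom{5m}{m-1}\le\binom{5m}m\le(5^5/4^4)^m$ give

$$
0<\mathcal I_{4m}\le(2/3)^m+b_{4m+1}\le(2/3)^m+(5^5/4^6)^m\le2(4/5)^m.
$$

Dividing proves (a), because $7/512>1/80$.

(b) Put $b=\binom{2m-1}m$. The initial weights at $0$ are the coefficients of $(z-1)^{-m}$, so the initial error is $\pm\delta bz^m$. The updates multiply the series by $(1+z)^{-m}$, whose coefficient of $z^m$ is $\pm b$. The final error in the coefficient of $z^{2m}$ is therefore $\pm\delta b^2$. The exact coefficient of $z^{2m}$ in $(z^2-1)^{-m}$ is $\pm b$. ∎

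The amplification exceeds $2^{53}$ in (a) when $m=52$, so that $N=262$. In (b) it does so when $m=29$, so that $N=117$. These are worst-case statements in the standard model. They are consistent with the good results observed in [17] on Chebyshev grids, and (b) confirms the caution expressed there about long sequences of updates.

## 5. Explanation of numerical stability

In Algorithm 1, the only subtraction of previously rounded quantities is the last step for a weight of odd order. Lemma 2 controls the size of its operands.

**Theorem 7.** *Let the grid be real, with $K\ge2$ and arbitrary multiplicities. For $1\le k\le K$ and $0\le r<n_k$, put $D=N-n_k+r$. If $3Nu<1$, the weight computed by Algorithm 1 satisfies*

$$
|\hat w_{k,r}-w_{k,r}|\le\gamma_{3D+1}M_{k,r}\le\gamma_{3N}M_{k,r}.
$$

*In particular, its relative error is at most $\gamma_{3D+1}$ if $r$ is even or $k\in\{1,K\}$.*

*Proof.* Call $h=i+N-j$ the depth of an entry computed by (2.1). Its two predecessors are exact boundary values or entries of depth $h-1$. Each step has three roundings: a difference of grid points, an addition of nonnegative numbers, and a division. By induction,

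$$
(1-u)^{3h}G_{i,j}\le\hat G_{i,j}\le(1+u)^{3h}G_{i,j}.
$$

Each of $A_{k,r}$ and $B_{k,r}$ is an exact zero or has depth $D$. One more rounding occurs in (2.2), so

$$
\hat w_{k,r}=(-1)^{N-N_k}\bigl(A_{k,r}(1+\delta_1)+(-1)^rB_{k,r}(1+\delta_2)\bigr),\qquad|\delta_1|,|\delta_2|\le\gamma_{3D+1}.
$$

Now apply Lemma 2, and note that $D\le N-1$. ∎

The next proposition interprets the bound for odd $r$. It also shows that the linear growth in $D$ is unavoidable.

**Proposition 8.** *(a) Suppose that $r$ is odd, $0\le\gamma<1$, and $|\hat w-w_{k,r}|\le\gamma M_{k,r}$ for a real number $\hat w$. Then $\hat w=C_k\mathcal I_r(x')$, where $x_l'=x_l+\delta|x_l|$ for a single $\delta$ with $|\delta|\le\gamma$.*

*(b) Fix the multiplicities, $k$, and an even $r<n_k$. Suppose that an algorithm sees the grid only through its order and through differences subject to relative errors of size up to $u$. Then its worst-case relative error in $w_{k,r}$ is at least $\tanh(Du)$.*

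*Proof.* (a) Put $T=\sum|x_l|\xi_l$, so that $T\ge|S|$ and $\mathcal I_r(x')=\mathbb E(S+\delta T)^r/r!$. Since $r$ is odd,

$$
(S+\gamma T)^r\ge(S+\gamma|S|)^r\ge S^r+\gamma|S|^r.
$$

Likewise, $(S-\gamma T)^r\le S^r-\gamma|S|^r$. Take expectations and apply the intermediate value theorem on $-\gamma\le\delta\le\gamma$.

(b) The grids $\{z_j/(1+u)\}$ and $\{z_j/(1-u)\}$ can both present the algorithm with the differences $z_i-z_j$. The weight is homogeneous of degree $-D$, so its two exact values are $(1\pm u)^Dw_{k,r}\neq0$. On one of the two grids, a common output has relative error at least

$$
\frac{(1+u)^D-(1-u)^D}{(1+u)^D+(1-u)^D}=\tanh(D\operatorname{artanh}u)\ge\tanh(Du).\qquad∎
$$

Our results concern the weights of real grids. They do not cover complex grids, or the further rounding errors made in evaluating a barycentric formula. Theorem 3 is an asymptotic result whose constants and exponents we have not optimized. For moderate $N$, we recommend Algorithm 1: it needs only a sorted grid, and Theorem 7 bounds its error for every choice of multiplicities.
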